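# Fair Image Reconstruction with Fewer Errors for Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Sampling confuses any two groups equally often in both directions, without being told what the groups are. This property, oblivious Symmetric Pairwise Error (SPE), does not say how many errors are made. We ask whether another algorithm can keep it exactly while misrepresenting *every* group less often.

For noiseless measurements the answer is no. With any amount of Gaussian noise it is yes: for every prior and every forward map, one algorithm strictly helps all groups about which the measurement carries information. We bound the possible gain by an operator square root, and show that the bound is attained if and only if the clean measurement is Gaussian. For smooth priors and small noise, we give an explicit algorithm that satisfies SPE exactly and comes within a factor $1+o(1)$ of the bound, uniformly over all measurable groups. In this regime, the optimal error is the one Posterior Sampling would have if the noise variance were halved.

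## 1 Introduction

An algorithm that restores a degraded photograph can change the apparent race, gender or age of its subject. Jalal et al. (2021) argued that, since these categories are contested, fairness should hold *obliviously*, for all choices of groups at once. They showed that Posterior Sampling is the only algorithm with oblivious Conditional Proportional Representation (CPR). CPR is hard to audit, because it refers to the true posterior. It implies Symmetric Pairwise Error (SPE), which can be read off a confusion matrix and is the property their experiments test.

Is Posterior Sampling the most accurate way to obtain SPE? One might expect that an algorithm which does not know the groups can help some of them only at the expense of others.

A one-dimensional example shows otherwise. Let $x^*$ and $z$ be independent standard Gaussians, let $y=x^*+z$, and consider the group $c=\{x>0\}$. A posterior sample has correlation $\rho=1/2$ with $x^*$. The reconstruction $\hat x=y/\sqrt2$ has correlation $\rho=1/\sqrt2$. In both cases $(x^*,\hat x)$ is an exchangeable Gaussian pair, so SPE holds for all groups. However,

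$$
\Pr(\hat x\notin c\mid x^*\in c)=\frac{\arccos\rho}{\pi}=
\begin{cases}1/3&\text{for Posterior Sampling},\\ 1/4&\text{for }\hat x=y/\sqrt2.\end{cases}
$$

In fact the second algorithm is better for every nontrivial group. The example does not extend in the obvious way: we will see that for a non-Gaussian prior, *no* invertible denoiser satisfies SPE obliviously.

**Problem Setting.** An image $x^*\in\mathbb R^n$ is drawn from a prior $P$, and we observe

$$
y=u+\sigma z,\qquad u=F(x^*)\in\mathbb R^m,\qquad z\sim\mathcal N(0,I_m).
$$

The forward map $F$ is any measurable function, such as downsampling, and $z$ is independent of $x^*$. We assume that $u$ is not supported on a proper affine subspace; otherwise we discard the directions of $y$ that contain only noise. An algorithm is a randomized map from $y$ to $\hat x$, and a group is a measurable set $c\subseteq\mathbb R^n$.

**Our Contributions: Lower Bounds.** Let $T$ be the Markov operator that measures an image and then samples from the posterior. The corresponding operator of any algorithm with oblivious SPE is at most $T^{1/2}$ (Theorem 2.3). It follows that without noise, Posterior Sampling is optimal for every group. With noise, the bound is attained exactly when $u$ is Gaussian (Theorem 2.5).

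**Our Contributions: Algorithms.** For every $P$, $F$ and $\sigma>0$, we construct an algorithm with oblivious SPE that harms no group and strictly helps every group that is not independent of $y$ (Theorem 3.1).

Our main result is a second algorithm, for the case where the log-density of $u$ has Hessian bounded by $L$. It satisfies SPE exactly. When $\sigma^2Lm$ is small, its error on each group is within a factor $1+O((\sigma^2Lm)^{1/4})$ of that of any algorithm with oblivious SPE, even one designed for that group (Theorem 4.2). The group may be arbitrarily rare or irregular.

**Our Contributions: A Half-Noise Law.** Under the same smoothness assumption, our lower bound equals the error of Posterior Sampling at noise variance $\sigma^2/2$, up to a dimension-free factor $1\pm O(\sigma\sqrt L)$ (Theorem 4.3). At small noise, relaxing CPR to SPE is therefore worth 3 dB of measurement noise to every group.

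### 1.1 Related Work

The fairness definitions are due to Jalal et al. (2021). Laszkiewicz et al. (2024) benchmark upsampling methods against related criteria. Ohayon et al. (2024) propose a distributional extension of Representation Demographic Parity. To our knowledge, the best accuracy compatible with oblivious SPE has not been studied.

The closest results concern *perfect perceptual quality*, the weaker requirement that $\hat x\sim P$. Posterior Sampling loses at most a factor of two in classification error (Cover & Hart, 1967) and in mean squared error (Blau & Michaeli, 2018). Freirich et al. (2021) minimize mean squared error under this requirement by optimal transport, and observe that Posterior Sampling is often suboptimal. The Gaussian estimator in Theorem 2.5 is theirs. Wang et al. (2026) and Zilberstein et al. (2026) traverse this tradeoff with diffusion and flow models. These works optimize one fixed loss and do not impose SPE. For noiseless measurements, Ohayon et al. (2023) show that perfect perceptual quality and consistency with $y$ force Posterior Sampling; our Corollary 2.4 is in the same spirit.

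Hyvärinen (2024) and Liang (2025) show that half of a denoising step approximately recovers the prior. Our second algorithm turns such a step into one whose *joint* law with the ground truth is exactly symmetric. It builds on the rejection sampler centered at a proximal point that is used in the proximal sampler (Lee et al., 2021; Chen et al., 2022).

The operator $T$ is the data augmentation operator (Liu et al., 1994). Sandwich algorithms decrease it to speed up mixing (Hobert & Marchev, 2008), whereas we need to increase it. Our analysis also uses the heat-flow transport map (Kim & Milman, 2012) and the evolution of conditional expectations under Gaussian noise (see Klartag & Putterman, 2023).

## 2 Accuracy under oblivious symmetry

### 2.1 Representation error

**Definition 2.1 (symmetric).** An algorithm is *symmetric* if it satisfies SPE obliviously, that is, if

$$
\Pr(x^*\in c,\ \hat x\in c')=\Pr(x^*\in c',\ \hat x\in c)\quad\text{for all groups }c,c'.
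$$

Equivalently, $(x^*,\hat x)$ is exchangeable. In particular $\hat x\sim P$. We write $\mathrm{PS}_t$ for Posterior Sampling from a measurement with noise variance $t$, and $\mathrm{PS}=\mathrm{PS}_{\sigma^2}$.

**Definition 2.2 (error).** The *error* and *excess error* of an algorithm $\mathcal A$ on a group $c$ are

$$
\mathrm{err}_{\mathcal A}(c)=\Pr(x^*\in c,\ \hat x\notin c),\qquad
\mathrm{exc}_{\mathcal A}(c)=\mathrm{err}_{\mathcal A}(c)-\mathrm{err}_{\mathrm{PS}_0}(c).
$$

The subtracted term accounts for the information that $F$ itself destroys. Our approximation factors are for the excess error, so they also hold for the error and for the error rate $\mathrm{err}_{\mathcal A}(c)/P(c)$.

A symmetric algorithm defines a self-adjoint contraction on $L^2(P)$,

$$
Sf(x)=\mathbb E[f(\hat x)\mid x^*=x],\qquad\text{with}\qquad \mathrm{err}_{\mathcal A}(c)=\langle 1_c,(I-S)1_c\rangle .
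$$

Let $Kf(y)=\mathbb E[f(x^*)\mid y]$. The operator of $\mathrm{PS}$ is $T=K^*K$. The operator of $\mathrm{PS}_0$ is the orthogonal projection $\Pi$ onto functions of $u$, and $T=\Pi T\Pi$. We set $f_c=\Pi1_c=\Pr(x^*\in c\mid u)$.

### 2.2 A square-root bound

**Theorem 2.3 (square-root bound).** *Every symmetric algorithm satisfies*

$$
\langle f,(T-S^2)f\rangle=\mathbb E\operatorname{Var}\big(Kf(y)\mid\hat x\big)\quad\text{for all }f\in L^2(P), \tag{1}
$$

*and hence $S\preceq T^{1/2}$. For every group $c$,*

$$
\mathrm{exc}_{\mathcal A}(c)\ \ge\ \mathrm{LB}(c):=\langle f_c,(I-T^{1/2})f_c\rangle\ \ge\ \tfrac12\,\mathrm{exc}_{\mathrm{PS}}(c).
$$

Identity (1) says that the gap between $S^2$ and $T$ is the information in $y$ that the output forgets. When there is no noise, Posterior Sampling forgets nothing.

**Corollary 2.4.** *If $\sigma=0$, then for every symmetric algorithm and every group,*

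$$
\mathrm{err}_{\mathcal A}(c)-\mathrm{err}_{\mathrm{PS}}(c)\ \ge\ \tfrac12\,\mathbb E\big(\Pr(\hat x\in c\mid y)-\Pr(x^*\in c\mid y)\big)^2 .
$$

To build a symmetric algorithm, it suffices to produce from $y$ a point $\hat u$ such that $(u,\hat u)$ is exchangeable. We then *lift* it by drawing $\hat x\sim P(\cdot\mid F(x)=\hat u)$. Given $(u,\hat u)$, the images $x^*$ and $\hat x$ are independent draws from the two fibers. So the lifted algorithm is symmetric, $S=\Pi S\Pi$, and

$$
\mathrm{exc}_{\mathcal A}(c)=\langle f_c,(I-S)f_c\rangle. \tag{2}
$$

**Theorem 2.5 (only Gaussians attain the bound).** *For $\sigma>0$, the following are equivalent.*

1. *Some symmetric algorithm has $\mathrm{exc}_{\mathcal A}(c)=\mathrm{LB}(c)$ for every group.*
2. *For some symmetric algorithm, $y$ is almost surely a function of $\hat x$.*
3. *The clean measurement $u$ is Gaussian.*

*If $u\sim\mathcal N(0,\Sigma)$, the bound is attained by lifting $\hat u=\Sigma^{1/2}(\Sigma+\sigma^2I)^{-1/2}y$.*

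In particular, invertible optimal transport and probability-flow denoisers violate oblivious SPE whenever the prior is not Gaussian.

## 3 Improving on Posterior Sampling

The next result makes no assumption on the prior. Rescale so that $\sigma=1$. Let $\varphi$ be the standard Gaussian density, $q$ the density of $y$, and $\Delta$ the Laplacian in $y$. Define

$$
w(u,y)=\frac{1}{\varphi(y-u)}\,\Delta\!\left(q(y)^2\,\Delta\frac{\varphi(y-u)}{q(y)}\right).
$$

**Theorem 3.1 (Posterior Sampling is dominated).** *There is $\varepsilon_m>0$, depending only on $m$, such that for every $P$ and $F$ the reweighted posterior*

$$
Q(dx\mid y)=\big(1+\varepsilon_m\,w(F(x),y)\big)\,P(dx\mid y)
$$

*is a probability distribution. Sampling from it is a symmetric algorithm, and for every group,*

$$
\mathrm{err}_Q(c)=\mathrm{err}_{\mathrm{PS}}(c)-\varepsilon_m\int q(y)^2\big(\Delta\Pr(x^*\in c\mid y)\big)^2\,dy .
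$$

*The integral is positive unless the event $x^*\in c$ is independent of $y$.*

The exception is unavoidable: on such a group, every symmetric algorithm has error $P(c)(1-P(c))$. We use a fourth-order operator because it makes $w$ a quartic in $u$ that is bounded below, whatever the tails of the prior.

## 4 Symmetrized Half-Denoising

The gain in Theorem 3.1 may be small. We now obtain nearly all of the gain allowed by Theorem 2.3.

**Definition 4.1 ($L$-smooth).** The model is *$L$-smooth* if $u$ has a density $p=e^{-V}$ with $V\in C^2(\mathbb R^m)$ and $-LI\preceq\nabla^2V\preceq LI$.

Log-concavity is not required. For example, the model is $L$-smooth for some $L$ if $F$ is linear and surjective and $P$ is a compactly supported distribution convolved with a nondegenerate Gaussian.

Half-denoising outputs approximately $u-\frac{\sigma^2}{2}\nabla V(u)+\sigma z$. This is a Langevin step from $u$, so it is nearly reversible. A Metropolis correction would need the starting point $u$, which we do not have. The following algorithm makes the correction from $y$ alone.

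Let $\lambda=\sigma^2Lm$, assume $\lambda<2^{-8}$, and set

$$
\theta=4\sqrt\lambda,\qquad s^2=\frac{\sigma^2}{\theta},\qquad r=\sqrt{1-\theta},\qquad \eta=\frac{\sigma^2}{1+r},\qquad \kappa=Ls^2 .
$$

**Algorithm (Symmetrized Half-Denoising, SHD).**

1. Draw $\xi\sim\mathcal N\big(0,\frac{s^2}{1-\kappa}I\big)$.
2. Solve $b+\eta\nabla V(b)=y-r\xi$ for $b$. Let $H=\nabla^2V(b)$ and $D=V(b+\xi)-V(b)-\nabla V(b)\cdot\xi$.
3. Accept $\hat u=b+\xi$ with probability
$$
\alpha=e^{-D-L|\xi|^2/2}\cdot\frac{\det(I+s^2H)}{\det(I+\eta H)}\left(\frac{1+\eta L}{1+\kappa}\right)^m .
$$
Otherwise, draw $\hat u$ from the posterior of $u$ given $y$.
4. Lift $\hat u$ to $\hat x$.

Step 2 has a unique solution because $\eta L<1$. An accepted output equals $y-\eta\nabla V(b)+(1-r)\xi$, which is half-denoising with a small random perturbation.

**Theorem 4.2 (one algorithm is nearly optimal for all groups).** *Suppose the model is $L$-smooth and $\lambda=\sigma^2Lm<2^{-8}$. Then SHD is symmetric. For every group $c$ and every symmetric algorithm $\mathcal A$,*

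$$
(1-4\lambda^{1/4})\,\mathrm{exc}_{\mathrm{SHD}}(c)\ \le\ \mathrm{LB}(c)\ \le\ \mathrm{exc}_{\mathcal A}(c).
$$

The dimension in $\lambda$ is that of the measurement, not that of the image.

### 4.1 The half-noise law

The quantity $\mathrm{LB}(c)$ has a direct interpretation.

**Theorem 4.3 (half-noise law).** *Suppose the model is $L$-smooth and $\gamma=3\sigma\sqrt L<1$. For every group,*

$$
(1-\gamma)\,\mathrm{exc}_{\mathrm{PS}_{\sigma^2/2}}(c)\ \le\ \mathrm{LB}(c)\ \le\ (1-\gamma)^{-1}\,\mathrm{exc}_{\mathrm{PS}_{\sigma^2/2}}(c).
$$

Combining the two theorems determines the optimal error at small noise.

**Corollary 4.4.** *Fix an $L$-smooth model and let $\sigma\to0$. Uniformly over all groups, both $\mathrm{exc}_{\mathrm{SHD}}(c)$ and the infimum of $\mathrm{exc}_{\mathcal A}(c)$ over symmetric algorithms equal*

$$
(1+o(1))\,\mathrm{exc}_{\mathrm{PS}_{\sigma^2/2}}(c).
$$

*For a fixed group such that $f_c$ is nonconstant and has a weak gradient in $L^2(p)$, we have $\mathrm{exc}_{\mathrm{SHD}}(c)/\mathrm{exc}_{\mathrm{PS}}(c)\to1/2$.*

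We prove these bounds as operator inequalities. For a square-integrable feature map $\psi$,

$$
\mathbb E\|\psi(x^*)-\psi(\hat x)\|^2=2\sum_i\langle\psi_i,(I-S)\psi_i\rangle .
$$

So SHD is also nearly optimal among symmetric algorithms for mean squared error in all feature spaces at once.

## 5 Limitations

By the uniqueness theorem of Jalal et al., any algorithm that improves on Posterior Sampling gives up oblivious CPR. Our results measure what CPR costs beyond SPE, and that cost may be worth paying. SPE also equalizes error counts, so a minority still has a higher error rate than its complement.

Theorem 4.2 requires $\sigma^2Lm$ to be small. We do not know whether the dependence on $m$ is necessary, and we do not claim that the exponent $1/4$ is sharp. Some regularity is needed for the half-noise law. For $x^*=u$ uniform on $\{\pm1\}$, the error of $\mathrm{PS}_t$ is $e^{-(1+o(1))/2t}$, so halving $t$ gains far more than the factor of two allowed by Theorem 2.3.

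Finally, our results assume exact access to the prior. SHD evaluates $V$ and two of its derivatives and draws exact conditional samples, all of which may be expensive for a learned model. We have not tested it on images.

## 6 Conclusion

Without noise, Posterior Sampling is the best symmetric algorithm for every group. With Gaussian noise it can always be improved, at no cost to any group and without knowing the groups. For smooth priors and small noise, a single algorithm gives every group nearly the best error it could ask for, which is that of Posterior Sampling at half the noise variance. It remains open whether this holds with no dependence on the dimension, and what replaces it for other kinds of noise.

## A Proofs

We use two standard facts.

**Operator monotonicity** (Löwner–Heinz; see Bhatia, 1997). If $0\preceq X\preceq Y$ are bounded operators, then $X^{1/2}\preceq Y^{1/2}$.

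**Variance bounds.** Let $e^{-U}$ be a probability density with $U\in C^2$ and $\nabla^2U\succeq\beta I$, where $\beta>0$. Then $\operatorname{Var}g\le\beta^{-1}\mathbb E|\nabla g|^2$ (Brascamp & Lieb, 1976). In particular, the covariance is at most $I/\beta$. If also $\nabla^2U\preceq\beta'I$, the covariance is at least $I/\beta'$ (Cramér–Rao).

### A.1 The square-root bound

**Proof of Theorem 2.3.** By exchangeability, and because $x^*$ and $\hat x$ are independent given $y$,

$$
Sf(\hat x)=\mathbb E[f(x^*)\mid\hat x]=\mathbb E[Kf(y)\mid\hat x].
$$

Since $\hat x\sim P$, this gives $\|Kf\|^2-\|Sf\|^2=\mathbb E\operatorname{Var}(Kf(y)\mid\hat x)$, which is (1). Hence $S^2\preceq T$, and so $S\preceq(S^2)^{1/2}\preceq T^{1/2}$. Since $T^{1/2}=\Pi T^{1/2}\Pi$,

$$
\mathrm{exc}_{\mathcal A}(c)=\langle1_c,(\Pi-S)1_c\rangle\ge\langle1_c,(\Pi-T^{1/2})1_c\rangle=\mathrm{LB}(c).
$$

Finally, $\mathrm{exc}_{\mathrm{PS}}(c)=\langle f_c,(I-T)f_c\rangle$, and $1-\sqrt t\ge(1-t)/2$ on $[0,1]$. ∎

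**Proof of Corollary 2.4.** Here $T=\Pi$. Since $y$ is a function of $x^*$, we have $\Pr(\hat x\in c\mid y)=S1_c(x^*)$, so $S1_c$ lies in the range of $\Pi$. Using $S^2\preceq\Pi$,

$$
\|S1_c-\Pi1_c\|^2=\|S1_c\|^2-2\langle1_c,S1_c\rangle+\|\Pi1_c\|^2\le2\langle1_c,(\Pi-S)1_c\rangle .\qquad∎
$$

**Proof of Theorem 2.5.**

*Statement 3 implies statement 1.* Center $u$ and diagonalize $\Sigma$. The pairs $(u_i,\hat u_i)$ are independent and Gaussian, with equal variances and correlation $\rho_i=(\Sigma_{ii}/(\Sigma_{ii}+\sigma^2))^{1/2}$. So $(u,\hat u)$ is exchangeable.

On functions of $u$, the operator $S$ is diagonal in the Hermite basis, with eigenvalues $\prod_i\rho_i^{k_i}\ge0$. Thus $S\succeq0$. Since $y$ is a function of $\hat u=F(\hat x)$, identity (1) gives $S^2=T$. Therefore $S=T^{1/2}$.

*Statement 1 implies statement 2.* The quadratic form of $T^{1/2}-S\succeq0$ vanishes on indicators. This operator therefore annihilates all indicators, and is zero. By (1), each $Kf(y)$ is almost surely a function of $\hat x$.

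Let $y,y'$ be conditionally independent copies of the measurement given $\hat x$. Letting $f$ range over indicators of rational boxes in $u$, we see that $y$ and $y'$ almost surely give the same posterior for $u$. The ratio of these posteriors is proportional to $e^{u\cdot(y-y')/\sigma^2}$. Since $u$ is not supported on a hyperplane, $y=y'$. So the law of $y$ given $\hat x$ is a point mass.

*Statement 2 implies statement 3.* Write $y=h(\hat x)$, and let $q$ be the density of $y$. Given $\hat x$, the law of $x^*$ is the posterior at $h(\hat x)$. So the density of $(x^*,\hat x)$ with respect to $P\otimes P$ is proportional to

$$
e^{-|h(x')-F(x)|^2/2\sigma^2}\big/\,q(h(x')).
$$

This density is symmetric. Taking logarithms, there is a function $\zeta$ such that for almost all $(x,x')$,

$$
F(x)\cdot h(x')-F(x')\cdot h(x)=\zeta(x)-\zeta(x'). \tag{3}
$$

Because $h(\hat x)$ has a density, we can choose $x_0,\dots,x_m$ such that the vectors $h(x_i)-h(x_0)$ form a basis and (3) holds at each $x'=x_i$ for almost every $x$. Subtracting the equation at $x_0$ from the others shows that $F=Rh+b$ almost everywhere, for some matrix $R$ and vector $b$.

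Substitute this into (3) and take differences in both variables. We obtain $(y_3-y_4)\cdot(R-R^\top)(y_1-y_2)=0$ for four independent copies of $y$, so $R=R^\top$. Moreover, $F(\hat x)$ has the law of $u$, so

$$
u\overset{d}{=}R(u+\sigma z)+b. \tag{4}
$$

Let $e$ be a unit eigenvector of $R$ with eigenvalue $\rho$, and let $\chi(t)=|\mathbb Ee^{it\,e\cdot u}|$. Then $\chi(t)=\chi(\rho t)e^{-\sigma^2\rho^2t^2/2}$. If $|\rho|=1$, then $\chi(t)=0$ for all $t\ne0$. If $|\rho|>1$, then $\chi(\rho^{-k})\le e^{-\sigma^2/2}$ for all $k\ge1$. Both cases contradict $\chi(t)\to1$ as $t\to0$.

Hence $\|R\|<1$. Iterating (4), $u$ has the law of $R^ku$ plus an independent Gaussian vector. So $u$ is a weak limit of Gaussians, and is Gaussian. ∎

### A.2 Domination for every prior

**Proof of Theorem 3.1.** Throughout, $C$ denotes constants depending only on $m$.

*The weight is bounded below.* Let $v=u-y$ and $R(y)=(1+\mathbb E[|v|^4\mid y])^{1/4}$. Then

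$$
q(y)R(y)^4=\int\varphi(y-F(x))\big(1+|y-F(x)|^4\big)\,P(dx)\le C. \tag{5}
$$

For $|\alpha|\le4$ we have $|\partial^\alpha\varphi(v)|\le C(1+|v|^{|\alpha|})\varphi(v)$. Integrating against $P$ and using Hölder's inequality gives $|\partial^\alpha q|\le CqR^{|\alpha|}$. The chain and product rules then give, for bounded $f$,

$$
|\partial^\alpha(q^j)|\le Cq^jR^{|\alpha|}\quad(j=-1,2),\qquad |\partial^\alpha Kf|\le C\|f\|_\infty R^{|\alpha|}. \tag{6}
$$

Expand $w$ by the product rule. The terms in which all four derivatives fall on $\varphi$ sum to

$$
q\,\frac{\Delta^2\varphi}{\varphi}=q\big(|v|^4-2(m+2)|v|^2+m(m+2)\big).
$$

By (6), every other term is at most $Cq\sum_{j\le3}|v|^jR^{4-j}$ in absolute value. Young's inequality and (5) now give

$$
w\ \ge\ q\Big(|v|^4-C\sum_{j=0}^3|v|^jR^{4-j}\Big)\ \ge\ -CqR^4\ \ge\ -C.
$$

Taking $\varepsilon_m=1/C$ makes $Q$ nonnegative.

*The joint law is symmetric.* For bounded $g$, differentiation under the integral sign gives

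$$
\int g\,dQ(\cdot\mid y)=Kg+\varepsilon_m\,q^{-1}\Delta(q^2\Delta Kg).
$$

The choice $g=1$ shows that $Q$ has total mass one. For bounded $f$ and $g$,

$$
\begin{aligned}
\mathbb E[f(x^*)g(\hat x)]&=\langle f,Tg\rangle+\varepsilon_m\int Kf\;\Delta(q^2\Delta Kg)\,dy\\
&=\langle f,Tg\rangle+\varepsilon_m\int q^2\,\Delta Kf\,\Delta Kg\,dy .
\end{aligned}
$$

To justify the second line, note that the integrands differ by the divergence of $Kf\,\nabla(q^2\Delta Kg)-q^2\Delta Kg\,\nabla Kf$. By (5) and (6), this field and both integrands are $O(q^2R^4)=O(q)$. They are therefore integrable, and the divergence integrates to zero.

The last expression is symmetric in $f$ and $g$. Setting $f=g=1_c$ gives the error formula.

*The gain is strict.* If the integral vanishes, then $K1_c$ is bounded and harmonic on $\mathbb R^m$. By Liouville's theorem it is constant, so the event $x^*\in c$ is independent of $y$. ∎

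### A.3 Tools for smooth models

From now on the model is $L$-smooth. By (2), we may restrict all operators to functions of $u$, that is, to $L^2(p)$.

For $0<\tau<1/L$, let $p_\tau=e^{-V_\tau}$ be the density of $u+\sqrt\tau z$, and let $T_\tau$ be the operator of $\mathrm{PS}_\tau$. For bounded $f$, let $f_\tau(y)=\mathbb E[f(u)\mid u+\sqrt\tau z=y]$. Differentiation and an integration by parts give

$$
\nabla V_\tau=\frac{y-\mathbb E[u\mid y]}{\tau}=\mathbb E[\nabla V(u)\mid y],\qquad
\nabla^2V_\tau=\frac I\tau-\frac{\operatorname{Cov}(u\mid y)}{\tau^2},\qquad
\nabla f_\tau=\frac{\operatorname{Cov}(f(u),u\mid y)}{\tau}.
$$

The negative log-density of the posterior has Hessian between $(1/\tau-L)I$ and $(1/\tau+L)I$. Its covariance therefore lies between $\frac{\tau}{1+\tau L}I$ and $\frac{\tau}{1-\tau L}I$. With Cauchy–Schwarz, this yields

$$
-\frac{L}{1-\tau L}I\preceq\nabla^2V_\tau\preceq\frac{L}{1+\tau L}I,
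\qquad
|\nabla f_\tau(y)|^2\le\frac{\operatorname{Var}(f(u)\mid y)}{\tau(1-\tau L)}. \tag{7}
$$

We also have $\mathbb E\operatorname{Var}(f(u)\mid y)=\langle f,(I-T_\tau)f\rangle$.

**Lemma A.1.** *Let $0\preceq X,Y\preceq I$ and $0\le\varepsilon\le1$. If $I-X\succeq(1-\varepsilon)(I-Y)$, then $I-X^{1/2}\succeq(1-\sqrt\varepsilon)(I-Y^{1/2})$.*

*Proof.* The hypothesis says that $X\preceq\varepsilon I+(1-\varepsilon)Y$. The function $t\mapsto\sqrt{\varepsilon+(1-\varepsilon)t^2}$ is convex, so on $[0,1]$ it lies below its chord. Hence

$$
X^{1/2}\preceq\big(\varepsilon I+(1-\varepsilon)Y\big)^{1/2}\preceq\sqrt\varepsilon\,I+(1-\sqrt\varepsilon)\,Y^{1/2}.\qquad∎
$$

### A.4 Analysis of Symmetrized Half-Denoising

Set $\delta=\sqrt\lambda$. The parameters satisfy

$$
\theta<\tfrac14,\qquad \kappa=\frac{\delta}{4m}<\tfrac1{64},\qquad \delta<\tfrac1{16},\qquad \eta=(1-r)s^2,\qquad \frac1{s^2}+\frac{r^2}{\sigma^2}=\frac1{\sigma^2}.
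$$

Let $E$ be the event that step 3 accepts.

**Lemma A.2.** *We have $0\le\alpha\le1$, and $\Pr(E^c\mid y)\le\delta$ for every $y$.*

*Proof.* Smoothness gives $0\le D+L|\xi|^2/2\le L|\xi|^2$. The remaining factor of $\alpha$ is a product, over the eigenvalues $h\in[-L,L]$ of $H$, of

$$
\frac{1+s^2h}{1+\eta h}\cdot\frac{1+\eta L}{1+\kappa}.
$$

Since $s^2>\eta$, this expression increases in $h$. It equals $1$ at $h=L$ and is at least $\frac{1-\kappa}{1+\kappa}\ge1-2\kappa$. So $0\le1-\alpha\le L|\xi|^2+2\kappa m$, and

$$
\Pr(E^c\mid y)\le\frac{\kappa m}{1-\kappa}+2\kappa m\le4\kappa m=\delta.\qquad∎
$$

**Lemma A.3.** *The pair $(u,\hat u)$ is exchangeable, and $S\succeq0$. Given $\hat u$ and $E$, the negative log-density of $y$ has Hessian at least $\frac{0.9}{\theta\sigma^2}I$.*

*Proof.* Introduce the auxiliary point $a=b+s^2\nabla V(b)$. Since $\eta=(1-r)s^2$, on $E$ we have

$$
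y=r\hat u+(1-r)a. \tag{8}
$$

Because $\kappa<1$, the map $b\mapsto a$ is a $C^1$ diffeomorphism of $\mathbb R^m$, and $b$ is the unique minimizer in the Moreau envelope

$$
M(a)=\min_{b'}\Big\{V(b')+\frac{|b'-a|^2}{2s^2}\Big\}.
$$

Thus $\nabla M(a)=(a-b)/s^2$, and

$$
s^{-2}I-\nabla^2M(a)=s^{-2}(I+s^2H)^{-1}. \tag{9}
$$

Fix $y$ and change variables from $\xi$ to $a$. We have $\xi=(y-b-\eta\nabla V(b))/r$, so

$$
\Big|\det\frac{\partial\xi}{\partial a}\Big|=r^{-m}\,\frac{\det(I+\eta H)}{\det(I+s^2H)}.
$$

This cancels the determinants in $\alpha$. Hence $\Pr(E,\ a\in da\mid y)=C_0W\,da$, where $C_0$ does not depend on $y$ and

$$
W=\exp\Big(-D-\frac{|\xi|^2}{2s^2}\Big)=p(\hat u)\exp\Big(M(a)-\frac{|\hat u-a|^2}{2s^2}\Big).
$$

The second equality follows by expanding $\hat u-a=\xi-s^2\nabla V(b)$.

Now multiply by the density of $(u,y)$, and use (8) to change variables linearly from $y$ to $\hat u$. Since $y-u=r(\hat u-a)-(u-a)$, the density of $(u,\hat u,a)$ on $E$ is proportional to

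$$
e^{M(a)}\,p(u)\,p(\hat u)\,\exp\left(-\frac{|u-a|^2+|\hat u-a|^2-2r\,(u-a)\cdot(\hat u-a)}{2\sigma^2}\right).
$$

For each $a$, this kernel is symmetric in $(u,\hat u)$. It is also positive semidefinite, as the power series of $e^{r(u-a)\cdot(\hat u-a)/\sigma^2}$ shows.

Given $y$ and $E^c$, the points $u$ and $\hat u$ are independent posterior samples. So this part of the joint law is symmetric and positive semidefinite as well. This proves the first two claims.

Given $\hat u$ and $E$, the density of $y$ is proportional to $p_{\sigma^2}(y)\,W$, with $a=(y-r\hat u)/(1-r)$. By (7) and (9), its negative logarithm has Hessian

$$
\nabla^2V_{\sigma^2}+\frac{(I+s^2H)^{-1}}{(1-r)^2s^2}\ \succeq\ \frac1{\theta\sigma^2}\Big(\frac1{1+\kappa}-\frac{\kappa\theta^2}{1-\sigma^2L}\Big)I\ \succeq\ \frac{0.9}{\theta\sigma^2}\,I .
$$

Here we used $1-r\le\theta$ and $L=\kappa\theta/\sigma^2$. ∎

**Proof of Theorem 4.2.** Symmetry follows from Lemma A.3, and the second inequality is Theorem 2.3. For the first inequality, we show that the right side of (1) is small.

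Fix a bounded $f$, and define

$$
G=Kf,\qquad g(\hat u)=\mathbb E[G(y)\mid\hat u,E]=\mathbb E[f(u)\mid\hat u,E].
$$

The two expressions for $g$ agree because $(\hat u,1_E)$ is independent of $u$ given $y$. Conditional expectation minimizes squared error, so (1) gives

$$
\langle f,(T-S^2)f\rangle\le\mathbb E\big[(G(y)-g(\hat u))^21_E\big]+\mathbb E\big[(G(y)-g(\hat u))^21_{E^c}\big].
$$

*The accepted part.* Apply the Brascamp–Lieb inequality to the conditional law in Lemma A.3, and then use (7):

$$
\mathbb E\big[(G(y)-g(\hat u))^21_E\big]\le\frac{\theta\sigma^2}{0.9}\,\mathbb E|\nabla G(y)|^2\le2\theta\,\langle f,(I-T)f\rangle .
$$

*The rejected part.* We use $(G-g)^2\le2(G-f(\hat u))^2+2(f(\hat u)-g)^2$. On $E^c$ the output is a posterior sample, so Lemma A.2 gives

$$
\mathbb E\big[(G(y)-f(\hat u))^21_{E^c}\big]\le\delta\,\langle f,(I-T)f\rangle .
$$

For the same reason, $\Pr(E^c,\ \hat u\in B)\le\delta\Pr(u\in B)$ for every measurable $B$. Since $\hat u$ has the law of $u$, this means $\Pr(E^c\mid\hat u)\le\delta$. Together with Jensen's inequality, we obtain

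$$
\begin{aligned}
\mathbb E\big[(f(\hat u)-g(\hat u))^21_{E^c}\big]
&\le\frac\delta{1-\delta}\,\mathbb E\big[(f(\hat u)-g(\hat u))^21_E\big]\\
&\le\frac\delta{1-\delta}\,\mathbb E\big(f(\hat u)-f(u)\big)^2
=\frac{2\delta}{1-\delta}\,\langle f,(I-S)f\rangle .
\end{aligned}
$$

*Combining the parts.* Since $S^2\preceq T$ and $0\preceq S\preceq I$, both $I-T$ and $I-S$ are at most $I-S^2$. Bounded functions are dense, so

$$
T-S^2\preceq\Big(2\theta+2\delta+\frac{4\delta}{1-\delta}\Big)(I-S^2)\preceq16\sqrt\lambda\,(I-S^2).
$$

Equivalently, $I-T\succeq(1-16\sqrt\lambda)(I-S^2)$. Lemma A.1 and $S\succeq0$ give

$$
I-T^{1/2}\succeq(1-4\lambda^{1/4})(I-S).
$$

Evaluating both quadratic forms at $f_c$ proves the theorem. ∎

### A.5 The half-noise law

Let $H^1(p)$ be the space of functions in $L^2(p)$ whose weak gradient is in $L^2(p)$. Let $\Lambda\succeq0$ be the self-adjoint operator of the closed form $\mathcal E(g,h)=\int\nabla g\cdot\nabla h\;p$ on $H^1(p)$. Then $e^{-t\Lambda}$ is the Langevin semigroup. We write $X\approx_\varepsilon Y$ if $X\succeq(1-\varepsilon)Y$ and $Y\succeq(1-\varepsilon)X$.

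**Lemma A.4.** *If $\ell=tL\le1/3$, then $I-T_t\approx_{3\ell}I-e^{-t\Lambda}$.*

*Proof.* We transport $f_\tau$ back to $L^2(p)$, where it solves a small perturbation of the Langevin evolution.

*The transport.* By (7), the fields $\nabla V_\tau$ for $0<\tau\le t$ are uniformly Lipschitz. The identities preceding (7) show that they converge locally uniformly to $\nabla V$ as $\tau\to0$. Let $\Phi_\tau$ solve

$$
\partial_\tau\Phi_\tau=\tfrac12\nabla V_\tau(\Phi_\tau),\qquad\Phi_0=\mathrm{id}.
$$

The heat equation reads $\partial_\tau p_\tau=-\operatorname{div}(\frac12p_\tau\nabla V_\tau)$, so $\Phi_\tau$ pushes $p$ forward to $p_\tau$. By (7) and Grönwall's inequality,

$$
(1-\tau L)|v-v'|^2\le|\Phi_\tau(v)-\Phi_\tau(v')|^2\le(1+\tau L)|v-v'|^2 .
$$

On $H^1(p)$, define $\mathcal E_\tau(g,h)=\int\nabla(g\circ\Phi_\tau^{-1})\cdot\nabla(h\circ\Phi_\tau^{-1})\,p_\tau$. The chain rule gives $(1-\ell)\mathcal E_\tau\le\mathcal E\le(1+\ell)\mathcal E_\tau$ as quadratic forms. Hence

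$$
|(\mathcal E-\mathcal E_\tau)(g,h)|\le\ell\,\mathcal E_\tau(g,g)^{1/2}\,\mathcal E_\tau(h,h)^{1/2}. \tag{10}
$$

*The two evolutions.* Fix a bounded continuous $f$, and set $g_\tau=f_\tau\circ\Phi_\tau$ and $h_\tau=e^{-\tau\Lambda/2}f$. Both tend to $f$ in $L^2(p)$ as $\tau\to0$, the first by bounded convergence.

Both $p_\tau$ and $f_\tau p_\tau$ solve the heat equation. Therefore $\partial_\tau f_\tau=\frac12\Delta f_\tau-\nabla V_\tau\cdot\nabla f_\tau$, and

$$
\partial_\tau g_\tau=\tfrac12\big(\Delta f_\tau-\nabla V_\tau\cdot\nabla f_\tau\big)\circ\Phi_\tau .
$$

The right side is bounded in $L^2(p)$, locally uniformly in $\tau>0$. Indeed, $\nabla f_\tau$ is bounded by (7), we have $|\Delta f_\tau|\le2\|f\|_\infty\operatorname{tr}\operatorname{Cov}(u\mid y)/\tau^2$, and $\int|\nabla V_\tau|^2p_\tau\le m/\tau$ by Jensen's inequality. So $\tau\mapsto g_\tau$ is locally Lipschitz in $L^2(p)$. Integrating by parts, for $\psi\in H^1(p)$,

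$$
\langle\partial_\tau g_\tau,\psi\rangle=-\tfrac12\mathcal E_\tau(g_\tau,\psi),\qquad
\langle\partial_\tau h_\tau,\psi\rangle=-\tfrac12\mathcal E(h_\tau,\psi).
$$

For a path $k$, let $N(k)^2=\int_0^t\mathcal E_\tau(k_\tau,k_\tau)\,d\tau$. Testing each equation against its own solution gives

$$
N(g)^2=\langle f,(I-T_t)f\rangle,\qquad
\int_0^t\mathcal E(h_\tau,h_\tau)\,d\tau=\langle f,(I-e^{-t\Lambda})f\rangle. \tag{11}
$$

In particular, $N(g)$ and $N(h)$ are finite.

*The comparison.* The difference $d_\tau=g_\tau-h_\tau$ satisfies

$$
\partial_\tau\|d_\tau\|^2=-\mathcal E_\tau(d_\tau,d_\tau)+(\mathcal E-\mathcal E_\tau)(h_\tau,d_\tau).
$$

Integrating and using (10), we get $0\le\|d_t\|^2\le-N(d)^2+\ell N(h)N(d)$. So $N(d)\le\ell N(h)$, and

$$
(1-\ell)N(h)\le N(g)\le(1+\ell)N(h).
$$

Combine this with (11) and the comparison between $\mathcal E_\tau$ and $\mathcal E$. Since bounded continuous functions are dense,

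$$
\frac{(1-\ell)^2}{1+\ell}\,(I-e^{-t\Lambda})\preceq I-T_t\preceq\frac{(1+\ell)^2}{1-\ell}\,(I-e^{-t\Lambda}).
$$

The lemma follows from $1/(1+\ell)\ge1-\ell$ and $(1-\ell)^3\ge1-3\ell$. ∎

**Proof of Theorem 4.3.** Let $\ell=\sigma^2L<1/9$. Apply Lemma A.4 at $t=\sigma^2$, then Lemma A.1 in both directions, and then Lemma A.4 at $t=\sigma^2/2$:

$$
I-T^{1/2}\ \approx_{\sqrt{3\ell}}\ I-e^{-\sigma^2\Lambda/2}\ \approx_{3\ell/2}\ I-T_{\sigma^2/2}.
$$

Since $\sqrt{3\ell}+3\ell/2\le3\sqrt\ell=\gamma$, we have $I-T^{1/2}\approx_\gamma I-T_{\sigma^2/2}$. Evaluate the quadratic forms at $f_c$. ∎

**Proof of Corollary 4.4.** The first claim follows from Theorems 4.2 and 4.3, whose constants do not depend on $c$. For the second, the spectral theorem gives

$$
t^{-1}\langle f_c,(I-e^{-t\Lambda})f_c\rangle\to\mathcal E(f_c,f_c)\in(0,\infty)\quad\text{as }t\to0 .
$$

By Lemma A.4, $\mathrm{exc}_{\mathrm{PS}_t}(c)=(1+o(1))\,t\,\mathcal E(f_c,f_c)$. Comparing $t=\sigma^2/2$ with $t=\sigma^2$ gives the ratio $1/2$. ∎
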